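# Exact learning rates of $l^q$ coefficient regularization with Gaussian kernel: first-order independence of $q$, critical width and optimal sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zeng, Fang and Xu showed that $l^q$ coefficient regularization with Gaussian kernel learns an $r$-smooth function of $d$ variables from $m$ samples at the rate $m^{-2r/(2r+d)+\varepsilon}$, for every $0<q<\infty$. We determine the exact rate. For every $q$ and every width $\sigma\in[m^{-\alpha},1]$, $\alpha<1/d$, the optimally tuned worst-case error has order
$$\max\big\{m^{-2r/(2r+d)},\ (\log m)^{d/2}/(m\sigma^d)\big\}.$$
Hence the minimax rate is attained for all marginal distributions, with no extra factor, precisely when $\sigma\gtrsim m^{-1/(2r+d)}\sqrt{\log m}$. For widths of larger order and densities bounded above and below, estimators with different $q$ coincide to first order, on average over the regularization parameter. For $q<1$, the rate-optimal estimator has $O(m^{d/(2r+d)})$ nonzero coefficients, and this order cannot be reduced.

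## 1. Introduction

A kernel method usually returns a linear combination of kernels centered at the data. Wu and Zhou [2] proposed to take the span of these kernels as the hypothesis space and to penalize the coefficients directly. The exponent of the penalty then becomes a design choice: large exponents give convex problems, and small ones give sparse solutions. One would like to know what this choice costs in accuracy.

Let $\mathbf z=(x_i,y_i)_{i=1}^m$ be a sample, let $G_\sigma(x,x')=\exp(-\|x-x'\|_2^2/\sigma^2)$, and write $f_a=\sum_{i=1}^m a_iG_\sigma(x_i,\cdot)$. The $l^q$ regularizer $f_{\mathbf z,\lambda,q}$ is the function $f_a$ given by a minimizer of
$$J_{\lambda,q}(a)=\frac1m\sum_{i=1}^m(f_a(x_i)-y_i)^2+\lambda\sum_{i=1}^m|a_i|^q,\qquad 0<q<\infty.\tag{1}$$
If there are several minimizers, any measurable choice is allowed.

### 1.1 Problem setting

The main theorem of Lin, Zeng, Fang and Xu [1] takes $\sigma=m^{-1/(2r+d)}$. It bounds the error of the clipped estimator by $C\log(4/\delta)\,m^{-(2r-\varepsilon)/(2r+d)}$ with confidence $1-\delta$, for each $q$ and each $\varepsilon>0$.

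The factor $m^\varepsilon$ is unbounded, so it could conceal a real dependence on $q$ or a poor choice of $\sigma$. We therefore ask four questions. Can (1) attain the minimax rate itself? For which widths? Does $q$ affect the leading term of the error? Must accuracy be given up to obtain sparsity, a possibility raised in [1]?

### 1.2 Related work and our contribution

Rates independent of $q$ were obtained for a specially constructed kernel in [3]. Shi, Huang, Feng and Suykens [4] later studied $q\le1$ and described a trade-off between sparsity and convergence rate.

Sharper results for Gaussian kernels concern estimators that are linear in the outputs before clipping. For regularized least squares, Hamm and Steinwart [6] reduced the factor $m^\varepsilon$ of [5] to $(\log m)^{d+1}$. Uniform-norm bounds with logarithmic losses appear in [7]. With a fixed width, exact Sobolev rates were proved by Lin and Brown [8] for periodic white noise, and by Lin and Reimherr [9] for spectral algorithms. The scheme (1) is a spectral algorithm only when $q=2$.

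Theorems 1–4 address the four questions. They rest on a comparison of (1) with a spectral projection of the Gram matrix, on a logarithm-free inequality between empirical and population norms, and on the optimality conditions of (1).

### 1.3 Organization

Section 2 states and discusses the results. Section 3 proves Theorem 1, and Section 4 proves Theorems 2–4.

## 2. Generalization capabilities of $l^q$ coefficient regularization learning

### 2.1 A brief review of statistical learning theory

The sample is drawn independently from a distribution $\rho$ on $\mathbf I^d\times[-M,M]$, where $\mathbf I^d=[0,1]^d$. Denote the marginal by $\rho_X$, the norm of $L^2(\rho_X)$ by $\|\cdot\|_\rho$, and the regression function by $f_\rho$. Let $\mathcal E(f)=\int(f(x)-y)^2d\rho$, and let $\pi_M$ be clipping at $\pm M$. We study
$$\mathcal R(f):=\mathcal E(\pi_Mf)-\mathcal E(f_\rho)=\|\pi_Mf-f_\rho\|_\rho^2 .$$

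For $r,c_0>0$, the class $\mathcal F^{r,c_0}$ consists of the functions on $\mathbf I^d$ whose partial derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $c_0$. As in [1], we consider the set $\mathcal M$ of all $\rho$ with $f_\rho\in\mathcal F^{r,c_0}$ and $|f_\rho|\le M$ on $\mathbf I^d$. For $p\ge1$, let $\mathcal M_p$ be the subset for which $\rho_X$ has a density with values in $[1/p,p]$.

The classical minimax lower bound ([10, Chapter 3], [11]) says that every estimator $f_{\mathbf z}$ satisfies
$$\sup_{\rho\in\mathcal M_1}\mathbf E\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,m^{-\frac{2r}{2r+d}}.\tag{2}$$

### 2.2 Learning rate analysis

Fix $q_0\in(0,1]$, which may be arbitrarily small, and a constant $\kappa\geq1$. For $m\ge3$ and $m^{-1/d}\le\sigma\le1$, set
$$N=\max\Big\{m^{\frac1{2r+d}},\frac{\sqrt{\log m}}\sigma\Big\},\qquad \varepsilon_m=\frac{N^d}m=\max\Big\{m^{-\frac{2r}{2r+d}},\frac{(\log m)^{d/2}}{m\sigma^d}\Big\}.$$
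The two terms agree at the *critical width* $\sigma_m^*=m^{-1/(2r+d)}\sqrt{\log m}$. The regularization parameter is described by
$$\psi(s)=s\log(1+s\sigma^2),\qquad T=\kappa\psi(N),\qquad \lambda_q(t)=M^{2-q}e^{-qt},\quad t\in[T,2T].$$

Our upper bound does not require a global minimizer. Let $\mathbf G=(G_\sigma(x_i,x_j))_{i,j}$, with pseudoinverse $\mathbf G^+$, and let $\mathbf y=(y_i)_i$. Let $P_t$ be the spectral projection of $\mathbf G$ onto the eigenvalues larger than $e^{-t}$. Put
$$\ell=\frac{3\log m}{q_0},\qquad a^0(t)=\mathbf G^+P_{t-\ell}\,\mathbf y .$$
Call $a$ *$(q,t)$-admissible* if $J_{\lambda_q(t),q}(a)\le J_{\lambda_q(t),q}(a^0(t))$. Global minimizers are admissible. So is every iterate of a descent method started at $a^0(t)$.

**Theorem 1.** *There is $\kappa_0=\kappa_0(r,d,q_0)$ such that the following holds for $\kappa\ge\kappa_0$. Let $\rho\in\mathcal M$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $q\ge q_0$, all $t\in[T,2T]$ and all $(q,t)$-admissible $a$,*
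$$\mathcal R(f_a)\le C\Big(\varepsilon_m+\frac{\log(2/\delta)}m\Big),$$
*where $C$ depends only on $r,d,c_0,M,\kappa$. In particular, if $\sigma_m^*\le\sigma\le1$, then*
$$\mathcal E(\pi_Mf_{\mathbf z,\lambda_q(t),q})-\mathcal E(f_\rho)\le C\Big(m^{-\frac{2r}{2r+d}}+\frac{\log(2/\delta)}m\Big).$$

The next result compares the estimators themselves.

**Theorem 2.** *Let $\kappa\ge\kappa_0$, $\rho\in\mathcal M_p$ and $q,q'\ge q_0$. Then*
$$\frac1T\int_T^{2T}\mathbf E\big\|\pi_Mf_{\mathbf z,\lambda_q(t),q}-\pi_Mf_{\mathbf z,\lambda_{q'}(t),q'}\big\|_\rho^2\,dt\le C\Big(\frac{\log m}T\,\varepsilon_m+(\varepsilon_m\log m)^{3/2}+\frac1m\Big),$$
*where $C$ depends only on $r,d,c_0,M,\kappa,q_0,p$. If $\sigma/\sigma_m^*\to\infty$, the right side is $o(m^{-2r/(2r+d)})$.*

The second term in $\varepsilon_m$ is unavoidable, even if $\lambda$ is chosen with knowledge of both the sample and $f_\rho$.

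**Theorem 3.** *Let $q>0$ and $0<\gamma<1$. There are $c=c(d,\gamma)>0$ and $m_0$ with the following property. For all $m\ge m_0$ and $0<\sigma\le1$ there is $\rho\in\mathcal M$ such that, with probability at least $1/2$,*
$$\mathcal R(f_a)\ge cM^2\min\Big\{\frac{(\log m)^{d/2}}{m\sigma^d},\,m^{-\gamma}\Big\}$$
*for every $\lambda>0$ and every local minimizer $a$ of $J_{\lambda,q}$.*

**Theorem 4.** *(a) Let $\kappa\ge\kappa_0$, $q_0\le q<1$, $t\in[T,2T]$ and $m\ge m_0(q)$. For every sample, every local minimizer of $J_{\lambda_q(t),q}$ has at most $\lceil20d\kappa N\rceil^d$ nonzero entries.*

*(b) There is $c=c(r,d,c_0,M)>0$ with the following property. For every $\sigma>0$ and $k\ge1$ there is $\rho\in\mathcal M$ such that, almost surely, $\mathcal R(f_a)\ge ck^{-2r/d}$ for all $a$ with at most $k$ nonzero entries.*

### 2.3 Remarks

#### 2.3.1 The learning rate

Fix $q>0$ and $0<\alpha<1/d$. For large $m$, uniformly in $m^{-\alpha}\le\sigma\le1$,
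$$\inf_{\lambda>0}\ \sup_{\rho\in\mathcal M}\mathbf E\,\mathcal R(f_{\mathbf z,\lambda,q})\asymp\max\Big\{m^{-\frac{2r}{2r+d}},\frac{(\log m)^{d/2}}{m\sigma^d}\Big\}.\tag{3}$$
The upper bound follows by integrating the tail bound of Theorem 1. The lower bound follows from (2) and Theorem 3 with $\gamma=(1-\alpha d)/2$.

#### 2.3.2 Choice of the width

By (3), the scheme is minimax optimal if and only if $\sigma\gtrsim\sigma_m^*$. The width used in [1] falls just short: its exact rate is $m^{-2r/(2r+d)}(\log m)^{d/2}$, for every $q$. This is a worst-case statement. The marginal in Theorem 3 is discrete and depends on $m$ and $\sigma$.

At $\sigma=\sigma_m^*$ we have $T\asymp\log m$, so $\lambda$ is polynomially small. At $\sigma=1$ we have $T\asymp m^{1/(2r+d)}\log m$.

#### 2.3.3 The regularization term and sparsity

Let $q<1$ and $\sigma\ge\sigma_m^*$. By Theorems 1 and 4(a), every admissible local minimizer attains the minimax rate with $O(m^{d/(2r+d)})$ kernels. By Theorem 4(b), no method in the same hypothesis space attains that rate with $o(m^{d/(2r+d)})$ kernels. Thus a single value of $\lambda$ gives the optimal order of both accuracy and sparsity.

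#### 2.3.4 $q$ and the leading term

Suppose that $\sigma/\sigma_m^*\to\infty$, and let
$$R_q=\sup_{\rho\in\mathcal M_p}\frac1T\int_T^{2T}\mathbf E\,\mathcal R(f_{\mathbf z,\lambda_q(t),q})\,dt .$$
Theorem 2 and the triangle inequality give $|R_q^{1/2}-R_{q'}^{1/2}|=o(m^{-r/(2r+d)})$. Also $R_q\ge cm^{-2r/(2r+d)}$, by (2) and Jensen's inequality. Therefore
$$R_q/R_{q'}\longrightarrow1\qquad\text{for all }q,q'\ge q_0 .$$
We do not claim the corresponding statement for each individual $t$.

### 2.4 Comparisons

#### 2.4.1 Learning with Gaussian kernel

Under the assumptions of [1], Theorem 1 removes $m^\varepsilon$, makes the confidence term additive, and holds for all $q\ge q_0$ on one event. It has no logarithmic loss, unlike [6]. It covers nonlinear and nonconvex estimators, unlike [8, 9]. The idea of pairing a wide kernel with an exponentially small $\lambda$ is already present in [8, 9].

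#### 2.4.2 $l^q$ regularizers with $q<1$

It is shown in [4], for more general kernels, that the fraction of nonzero coefficients decays polynomially. For the Gaussian kernel, Theorem 4 identifies the best fraction compatible with the minimax rate, namely $m^{-2r/(2r+d)}$.

#### 2.4.3 Arbitrary marginal distributions

On an $n$-dimensional space, covering numbers give a clipped least squares error of order $n\log m/m$ [10, Theorem 11.3]. Mourtada, Vaškevičius and Zhivotovskiy [12] removed the logarithm in expectation, using a leave-one-out identity specific to least squares. Lemma 3 below holds uniformly over the space and with high probability, which is what allows us to apply it to (1).

## 3. Proof of Theorem 1

Dividing $\mathbf y$, $a$ and $c_0$ by $M$, we assume from now on that $M=1$. For $v\in\mathbb R^n$ write $\|v\|_n^2=\frac1n\sum_jv_j^2$, with inner product $\langle\cdot,\cdot\rangle_n$. The symbol $\|v\|_2$ always denotes the Euclidean norm. For a function $g$, write $\|g\|_m^2=\frac1m\sum_ig(x_i)^2$ and $\|g\|_\infty=\sup_{\mathbf I^d}|g|$.

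Since $\log(1+s)\ge\frac12\min\{s,1\}$,
$$\psi(N)\ge\tfrac12\min\{N^2\sigma^2,N\}\ge\frac{\log m}{2(2r+d)}.\tag{4}$$
Take $\kappa_0=\max\{12(2r+d)/q_0,\ 8c_d\}$, where $c_d$ is the constant of Lemma 1. Then
$$T\ge2\ell\ge6\log m,\qquad [t-\ell,t+\ell]\subset[T/2,3T]\quad\text{for } t\in[T,2T].\tag{5}$$

### 3.1 Error decomposition

Let $\mathbf f=(f_\rho(x_i))_i$ and $\xi=\mathbf y-\mathbf f$. Define the approximation error and the hypothesis error by
$$\mathcal D=\|(I-P_{T/2})\mathbf f\|_m^2,\qquad \mathcal P(a,t)=\|\mathbf Ga-P_{t+\ell}\mathbf y\|_m^2,$$
and the two sample errors by
$$\mathcal S_1=\|P_{3T}\xi\|_m^2,\qquad\mathcal S_2(a)=\mathcal R(f_a)-32\|f_a-f_\rho\|_m^2 .$$

**Proposition 1.** *For $t\in[T,2T]$ and every $a$,*
$$\mathcal R(f_a)\le96\big(\mathcal D+\mathcal S_1+\mathcal P(a,t)\big)+\mathcal S_2(a).$$
*If $a$ is $(q,t)$-admissible with $q\ge q_0$, then also*
$$\|\mathbf y-\mathbf Ga\|_m^2\le\|(I-P_{t-\ell})\mathbf y\|_m^2+\frac1m,\qquad\max_i|a_i|\le\frac{e^{t+\ell}}m.\tag{6}$$

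*Proof.* The first claim follows from (5) and the identity
$$\mathbf Ga-\mathbf f=(\mathbf Ga-P_{t+\ell}\mathbf y)+P_{t+\ell}\xi-(I-P_{t+\ell})\mathbf f.$$

Next, $\|a^0(t)\|_2\le\sqrt m\,e^{t-\ell}$, so the penalty of $a^0(t)$ is at most $m(\sqrt m\,e^{-\ell})^q\le1/m$. Hence an admissible $a$ satisfies
$$J_{\lambda_q(t),q}(a)\le\|(I-P_{t-\ell})\mathbf y\|_m^2+1/m\le2.$$
This gives the first part of (6). It also gives $|a_i|\le2^{1/q}e^t\le e^{t+\ell}/m$. ∎

### 3.2 Approximation error estimation

Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $G_\sigma$ on $\mathbb R^d$, with norm $\|\cdot\|_\sigma$. We use two standard descriptions of this norm ([13, Theorem 10.12] and [14]):
$$\|f\|_\sigma^2=C_d\,\sigma^{-d}\int|\hat f(\omega)|^2e^{\sigma^2\|\omega\|_2^2/4}d\omega,\qquad\Big\|e^{-\|x\|_2^2/\sigma^2}\sum_\alpha b_\alpha x^\alpha\Big\|_\sigma^2=\sum_\alpha b_\alpha^2\,\alpha!\Big(\frac{\sigma^2}2\Big)^{|\alpha|}.\tag{7}$$
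Approximants of the second form are also used in [9].

**Lemma 1.** *There is $f_0\in\mathcal H_\sigma$ such that*
$$\|f_\rho-f_0\|_\infty\le CN^{-r},\qquad\|f_0\|_\sigma\le C\sigma^{-d/2}e^{c_d\psi(N)},$$
*where $C=C(r,d,c_0)$ and $c_d$ depends only on $d$.*

*Proof.* Since $|f_\rho|\le1$, the full Hölder norm of $f_\rho$ is at most $C$. Whitney's extension theorem [15, Chapter VI] and a cutoff give an extension $F$ to $\mathbb R^d$, supported in $[-1,2]^d$, whose Hölder norm of order $r$ is at most $C$.

Let $\varphi$ be a real Schwartz function whose Fourier transform equals $1$ near the origin and vanishes outside the unit ball. Put $F_N=F*N^d\varphi(N\cdot)$. All moments of $\varphi$ of positive order vanish, so Taylor's formula gives $\|F-F_N\|_\infty\le CN^{-r}$. Moreover, $|\hat F_N|\le C|\hat F|$, and $\hat F_N$ vanishes for $\|\omega\|_2>N$.

If $N\sigma^2\le1$, take $f_0=F_N$. By (7),
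$$\|f_0\|_\sigma\le C\sigma^{-d/2}e^{\sigma^2N^2/8}\le C\sigma^{-d/2}e^{\psi(N)}.$$

Now let $N\sigma^2>1$. By Fourier inversion, $F_N$ is entire and $|F_N(z)|\le CN^de^{N\|\operatorname{Im}z\|_2}$. Expand
$$F_N(z)\exp\Big(\sum_jz_j^2/\sigma^2\Big)=\sum_\alpha b_\alpha z^\alpha.$$
On the polydisc of radius $2$ this function is bounded by $Ce^{7dN}$. Cauchy's estimate gives $|b_\alpha|\le Ce^{7dN}2^{-|\alpha|}$. Set $L=24dN$ and
$$f_0(x)=e^{-\|x\|_2^2/\sigma^2}\sum_{|\alpha|\le L}b_\alpha x^\alpha.$$
Then $\|F_N-f_0\|_\infty\le Ce^{7dN}2^{-L/2}\le Ce^{-N}\le CN^{-r}$. Since $\alpha!\le L^{|\alpha|}$ for $|\alpha|\le L$, and $L\sigma^2>1$, (7) yields
$$\|f_0\|_\sigma^2\le Ce^{14dN}(L\sigma^2)^L\le Ce^{2c_d\psi(N)}.\qquad∎$$

**Proposition 2.** *For every sample, $\mathcal D\le C\varepsilon_m$.*

*Proof.* Let $v=(I-P_{T/2})(f_0(x_i))_i$. By the reproducing property,
$$\|v\|_2^2=\sum_iv_if_0(x_i)\le(v^\top\mathbf Gv)^{1/2}\|f_0\|_\sigma\le e^{-T/4}\|v\|_2\|f_0\|_\sigma.$$
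Using $\sigma^{-d}\le m$, $\kappa\ge8c_d$ and (5), we get $\|v\|_m^2\le Ce^{-T/4}\le C/m$. Therefore $\mathcal D\le C(N^{-2r}+1/m)\le C\varepsilon_m$. ∎

### 3.3 Sample error estimation

Let $V_K$ be the space of polynomials of degree less than $K$ in each variable, so that $\dim V_K=K^d$. From now on $K=\lceil20d\kappa N\rceil$.

Bounding the spectrum of $\mathbf G$ by approximation, independently of the design, follows Belkin [16]. Sharp polynomial degrees for the exponential function are studied in [17].

**Lemma 2.** *For every sample, $\operatorname{rank}P_{3T}\le K^d$. For every admissible $a$, there is $g\in V_K$ with $\|f_a-g\|_\infty\le1/m$.*

*Proof.* We use Bernstein's theorem [18, Theorem 8.2]. If a function is analytic and bounded by $B$ in the ellipse with foci $0,1$ and semi-minor axis $\frac12\sinh s$, then it is within $2Be^{-Ks}/(1-e^{-s})$ on $[0,1]$ of a polynomial of degree less than $K$.

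Apply this to $e^{-(z-c)^2/\sigma^2}$, $c\in\mathbb R$, with $e^{2s}=1+K\sigma^2$. Since
$$4\sinh^2s=(e^{2s}-1)(1-e^{-2s})\le2sK\sigma^2,$$
we may take $B=e^{Ks/8}$. Also $Ks=\psi(K)/2$ and $2/(1-e^{-s})\le8\sigma^{-2}$. The error is thus at most $8\sigma^{-2}e^{-\psi(K)/4}$.

We have $\psi(K)\ge20dT$ and $\sigma^{-2}\le m^2$, so this error is less than $1$. Multiplying $d$ such approximations and using (5), we find that each $G_\sigma(x_i,\cdot)$ is uniformly within
$$2^{d+3}m^2e^{-5dT}\le e^{-3T}/m$$
of $V_K$.

Consequently $\mathbf G$ is within $e^{-3T}$, in operator norm, of a matrix of rank at most $K^d$. This proves the first claim. The second follows because $\sum_i|a_i|\le e^{3T}$ by (6). ∎

The next lemma passes from the sample to an arbitrary marginal. Its proof draws on the log-determinant potential of online regression [19], the one-sample-at-a-time analysis of covariance matrices in [20], and the exchangeability of leverage scores used in [12, 21].

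**Lemma 3.** *Let $V$ be an $n$-dimensional space of bounded measurable functions, and let $\rho_X$ be arbitrary. With probability at least $1-\delta$,*
$$\int\min\{1,g^2\}\,d\rho_X\le8\|g\|_m^2+\frac{16(n+\log(1/\delta))}m\qquad\text{for all }g\in V.$$

*Proof.* Let $\phi(x)\in\mathbb R^n$ list a basis of $V$, and let $h(s)=s/(1+s)$. For positive definite matrices $W,S$ and $\theta\ge0$, define $H(W)=\int h(\phi^\top W\phi)\,d\rho_X$ and
$$F(W;S,\theta)=\log\det(WS)+n-\operatorname{tr}(WS)+\theta H(W),\qquad\Phi(S,\theta)=\max_{W\succ0}F(W;S,\theta).$$
The function $H$ is bounded, concave and differentiable, and $\nabla H\succeq0$. So the maximizer exists, is unique, and depends continuously on $S$. Note that $\Phi(S,0)=0$.

*Step 1: adding one point.* Let $U$ be the maximizer for $(S,\theta)$. The first-order condition is $U^{-1}=S-\theta\nabla H(U)$, so $U\succeq S^{-1}$. Bounding $H$ by its tangent at $U$ gives
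$$F(W;S,\theta)\le\Phi(S,\theta)+\log\det(WU^{-1})+n-\operatorname{tr}(WU^{-1}).$$
For any vector $v$,
$$F(W;S+vv^\top,\theta)=F(W;S,\theta)+\log(1+v^\top S^{-1}v)-v^\top Wv.$$
The resulting upper bound is largest at $W=(U^{-1}+vv^\top)^{-1}$. Hence
$$\Phi(S+vv^\top,\theta)-\Phi(S,\theta)\le\log\frac{1+v^\top S^{-1}v}{1+v^\top Uv}\le h(v^\top S^{-1}v)-h(v^\top Uv).\tag{8}$$
The last step uses $U\succeq S^{-1}$ and the fact that $\log(1+s)-h(s)$ is increasing.

*Step 2: summation.* Fix $\epsilon>0$. Put
$$\phi_k=\phi(x_k),\qquad S_k=\epsilon I+\sum_{i\le k}\phi_i\phi_i^\top,\qquad k_0=\lfloor m/2\rfloor,\qquad\theta_k=\frac{k-k_0}2.$$
For $k>k_0$, let $U_k$ be the maximizer for $(S_{k-1},\theta_k)$. It depends only on $x_1,\dots,x_{k-1}$, and
$$\Phi(S_{k-1},\theta_k)\le\Phi(S_{k-1},\theta_{k-1})+\tfrac12H(U_k).$$
Together with (8), this gives $\Phi(S_m,\theta_m)\le Z_1+Z_2$, where
$$Z_1=\sum_{k=k_0+1}^m\Big(\tfrac12H(U_k)-h(\phi_k^\top U_k\phi_k)\Big),\qquad Z_2=\sum_{k=k_0+1}^m\beta_k,$$
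and $\beta_k=h(\phi_k^\top S_{k-1}^{-1}\phi_k)=\phi_k^\top S_k^{-1}\phi_k\in[0,1]$.

*Step 3: exponential moments.* Given the past, $h(\phi_k^\top U_k\phi_k)$ lies in $[0,1]$ and has mean $H(U_k)$. Since $e^{-s}\le1-s/2$ on $[0,1]$, we get $\mathbf Ee^{Z_1}\le1$.

The product $\prod_{j>k}e^{\beta_j}$ is symmetric in $x_1,\dots,x_k$, and $\sum_{i\le k}\phi_i^\top S_k^{-1}\phi_i\le n$. Using $e^s\le1+2s$ on $[0,1]$ and exchangeability,
$$\mathbf E\prod_{j\ge k}e^{\beta_j}\le\Big(1+\frac{2n}k\Big)\mathbf E\prod_{j>k}e^{\beta_j}.$$
As $\sum_{k_0<k\le m}1/k\le1$, it follows that $\mathbf Ee^{Z_2}\le e^{2n}$.

By the Cauchy–Schwarz inequality, $\mathbf Ee^{\Phi(S_m,\theta_m)/2}\le e^n$. So $\Phi(S_m,\theta_m)\le2n+2\log(1/\delta)$ with probability at least $1-\delta$.

*Step 4: conclusion.* For $g=v^\top\phi$, test the maximum with $W=S_m^{-1}+vv^\top$. Since $\theta_m\ge m/4$, on the above event
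$$\frac m4\int h(g^2)\,d\rho_X\le m\|g\|_m^2+\epsilon\|v\|_2^2+2n+2\log(1/\delta)\qquad\text{for all }v.$$
The events defined by this inequality decrease as $\epsilon\downarrow0$. It therefore holds for $\epsilon=0$ with probability at least $1-\delta$. Finally, $\min\{1,s\}\le2h(s)$. ∎

**Proposition 3.** *With probability at least $1-\delta$, for all admissible $a$,*
$$\max\{\mathcal S_1,\mathcal S_2(a)\}\le C\Big(\varepsilon_m+\frac{\log(2/\delta)}m\Big).$$

*Proof.* For $\mathcal S_1$ we use Gaussian linearization, as in [22]. Condition on the inputs, and write $P=P_{3T}$. Hoeffding's lemma gives $\mathbf Ee^{v^\top\xi}\le e^{\|v\|_2^2/2}$. For an independent standard Gaussian vector $\omega$, Lemma 2 yields
$$\mathbf Ee^{\|P\xi\|_2^2/4}=\mathbf Ee^{(P\omega)^\top\xi/\sqrt2}\le\mathbf Ee^{\|P\omega\|_2^2/4}\le2^{K^d/2}.$$
Thus $m\mathcal S_1\le2K^d+4\log(2/\delta)$ with probability at least $1-\delta/2$.

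By Jackson's theorem on the cube [23], $f_\rho$ is uniformly within $CK^{-r}$ of $V_K$. By Lemma 2, each admissible $a$ therefore has some $g\in V_K$ with
$$\|f_a-f_\rho-g\|_\infty\le\nu:=CK^{-r}+1/m.$$
Then $|\pi_1f_a-f_\rho|\le\min\{2,|g|\}+\nu$. Apply Lemma 3 on $V_K$, with confidence $1-\delta/2$, to $g/2$:
$$\mathcal R(f_a)\le16\|g\|_m^2+\frac{128(K^d+\log(2/\delta))}m+2\nu^2.$$
The bound on $\mathcal S_2(a)$ follows, because $\|g\|_m^2\le2\|f_a-f_\rho\|_m^2+2\nu^2$ and $\nu^2+K^d/m\le C\varepsilon_m$. ∎

### 3.4 Hypothesis error estimation

The following bound does not involve $q$.

**Proposition 4.** *If $a$ is $(q,t)$-admissible, with $q\ge q_0$ and $t\in[T,2T]$, then*
$$\mathcal P(a,t)\le\|(P_{t+\ell}-P_{t-\ell})\mathbf y\|_m^2+\frac3m\le2\mathcal D+2\mathcal S_1+\frac3m.$$

*Proof.* Write $Q=I-P_{t+\ell}$. Expanding the square gives
$$\|\mathbf y-\mathbf Ga\|_m^2=\mathcal P(a,t)+\|Q\mathbf y\|_m^2-2\langle Q\mathbf Ga,\mathbf y\rangle_m.$$
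By the second part of (6), $\|Q\mathbf Ga\|_m\le e^{-t-\ell}\|a\|_m\le1/m$. The first part of (6) now gives the first inequality. The second follows from (5) and
$$\|(P_{3T}-P_{T/2})\mathbf y\|_m^2\le2\mathcal D+2\mathcal S_1.\tag{9}$$
∎

### 3.5 Learning rate analysis

*Proof of Theorem 1.* Propositions 1 and 4 give
$$\mathcal R(f_a)\le288\,(\mathcal D+\mathcal S_1+1/m)+\mathcal S_2(a).$$
Now apply Propositions 2 and 3. The event in Proposition 3 does not depend on $q$, $t$ or $a$. ∎

## 4. Proofs of Theorems 2–4

### 4.1 Comparison of different exponents

The remainder $n/m$ in Lemma 3 has the order of the learning rate, which is too large for Theorem 2. For densities bounded above and below it can be reduced. We use the reweighting of high-leverage points introduced by Cohen et al. [21], with a finer estimate of the mass that is reweighted.

**Lemma 4.** *Let $\rho\in\mathcal M_p$ and $n=K^d$. With probability at least $1-1/m$,*
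$$\int\min\{1,g^2\}\,d\rho_X\le2\|g\|_m^2+C_{d,p}\Big(\frac{n\log m}m\Big)^{3/2}\qquad\text{for all }g\in V_K.$$

*Proof.* Put $\Lambda=m/(32\log m)$. We may assume that $n\le\Lambda$, since otherwise the claim is trivial.

Let $\phi$ list an $L^2(\rho_X)$-orthonormal basis of $V_K$. The orthonormal Legendre polynomials on $[0,1]$ satisfy $L_k(s)^2\le C(s(1-s))^{-1/2}$ [24, Theorem 7.3.3]. Therefore
$$\|\phi(x)\|_2^2=\sup_{0\ne g\in V_K}\frac{g(x)^2}{\|g\|_\rho^2}\le Cn\prod_{j=1}^d\big(x^{(j)}(1-x^{(j)})\big)^{-1/2}.$$
The product belongs to $L^{3/2}$. By Hölder's inequality, every measurable set $B$ satisfies
$$\int_B\|\phi\|_2^2\,d\rho_X\le Cn\,\rho_X(B)^{1/3}.\tag{10}$$

Fix $0<\epsilon<(n/\Lambda)^{1/2}$, and consider the map
$$\Sigma\mapsto\epsilon I+\int w_\Sigma\,\phi\phi^\top d\rho_X,\qquad w_\Sigma=\min\{1,\Lambda/(\phi^\top\Sigma^{-1}\phi)\}.$$
It is continuous and preserves the semidefinite order. Its iterates starting from $(1+\epsilon)I$ decrease to a fixed point $\Sigma$ with $\epsilon I\preceq\Sigma\preceq(1+\epsilon)I$. Let $B=\{w_\Sigma<1\}$. Then
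$$n\ge\int w_\Sigma\,\phi^\top\Sigma^{-1}\phi\,d\rho_X\ge\Lambda\rho_X(B)+(1-\epsilon)\int_{B^c}\|\phi\|_2^2\,d\rho_X.$$
Since $\int\|\phi\|_2^2\,d\rho_X=n$, (10) gives $\Lambda\rho_X(B)\le\epsilon n+Cn\rho_X(B)^{1/3}$. Hence $\rho_X(B)\le C(n/\Lambda)^{3/2}$.

We now use the matrix Chernoff inequality [25]. If $m$ independent positive semidefinite $n\times n$ matrices have mean $I$ and norm at most $R$, then their average is $\succeq I/2$ with probability at least $1-ne^{-m/(8R)}$. Apply it to
$$\Sigma^{-1/2}\big(\epsilon I+w_\Sigma(x_i)\phi(x_i)\phi(x_i)^\top\big)\Sigma^{-1/2},\qquad R=2\Lambda.$$
With probability at least $1-1/m$, every $g=v^\top\phi$ satisfies
$$\int\min\{1,g^2\}\,d\rho_X\le\rho_X(B)+v^\top\Sigma v\le C(n/\Lambda)^{3/2}+2\|g\|_m^2+2\epsilon\|v\|_2^2.$$
Let $\epsilon\downarrow0$ in the outer inequality, as in Lemma 3. ∎

*Proof of Theorem 2.* Let $a,a'$ be the two minimizers at level $t$, and put $W(t)=\|(P_{t+\ell}-P_{t-\ell})\mathbf y\|_m^2$. Proposition 4 compares both with the same vector $P_{t+\ell}\mathbf y$, so
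$$\|f_a-f_{a'}\|_m^2\le4W(t)+12/m.$$
By Lemma 2, $f_a-f_{a'}$ is uniformly within $2/m$ of $V_K$. Apply Lemma 4, and use the trivial bound $4$ on its exceptional event:
$$\mathbf E\|\pi_1f_a-\pi_1f_{a'}\|_\rho^2\le C\big(\mathbf EW(t)+(\varepsilon_m\log m)^{3/2}+1/m\big).$$

Each eigenvector of $\mathbf G$ contributes to $W(t)$ only for $t$ in an interval of length $2\ell$. By (5) and (9),
$$\int_T^{2T}W(t)\,dt\le2\ell\,\|(P_{3T}-P_{T/2})\mathbf y\|_m^2\le4\ell(\mathcal D+\mathcal S_1).$$
Since $\mathcal D\le C\varepsilon_m$ and $\mathbf E\mathcal S_1\le K^d/m$, the stated bound follows.

If $\sigma/\sigma_m^*\to\infty$, then eventually $\varepsilon_m=m^{-2r/(2r+d)}$. The first inequality in (4) shows that $T/\log m\to\infty$, which proves the last assertion. ∎

### 4.2 Lower bound for small widths

We work on the grid $z_j=hj$, $j\in\{1,\dots,L\}^d$, where $h=1/(L+1)$. Put
$$n=L^d,\qquad s=\sigma/h,\qquad A=(G_\sigma(z_i,z_j))_{i,j},\qquad\Theta=\sum_{l\in\mathbb Z^d}e^{-\|l\|_2^2/s^2}.$$
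Write $|v|_1=\frac1n\sum_j|v_j|$, and let $\|\cdot\|_{1\to1}$ be the induced matrix norm.

**Lemma 5.** *We have $\|A\|_{1\to1}\le\Theta$ and $\max\{\Theta,\|A^{-1}\|_{1\to1}\}\le C_de^{7ds^2}$.*

*Proof.* The first claim is immediate. Since $A$ is a tensor power, it suffices to prove the second for $d=1$.

By Poisson summation, the symbol of the Toeplitz matrix $A$ is
$$\sum_le^{-l^2/s^2}e^{\mathrm il\omega}=s\sqrt\pi\sum_le^{-s^2(\omega+2\pi l)^2/4}.$$
It is at least $\mu:=\frac12e^{-3s^2}$, as the left side shows for $s\le1/2$ and the right side shows for $s\ge1/2$. So $A\succeq\mu I$.

We now use the conjugation of Combes and Thomas [26]. Let $B=\sum_le^{-l^2/s^2+|l|}$, so that $1\le\Theta\le B\le Ce^{s^2}$. Take $\alpha=\pm\mu/(2B)$. Since $|e^{\alpha l}-1|\le|\alpha|e^{|l|}$, the matrix $(e^{\alpha(i-j)}A_{ij})$ differs from $A$ by at most $\mu/2$ in operator norm. Its inverse, which is $(e^{\alpha(i-j)}(A^{-1})_{ij})$, therefore has norm at most $2/\mu$. Hence
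$$|(A^{-1})_{ij}|\le(2/\mu)\,e^{-|\alpha||i-j|}.$$
Summing over $i$ gives $\|A^{-1}\|_{1\to1}\le CB/\mu^2\le Ce^{7s^2}$. ∎

The next lemma combines the distance-to-subspace argument of Tao and Vu [27] with a union bound.

**Lemma 6.** *There are absolute constants $\eta\in(0,1/8]$ and $c,C>0$ with the following property. Let $\zeta=Q(\omega-\mathbf E\omega)\in\mathbb R^n$, where $\omega$ has independent coordinates in $[-1,1]$, $\|Q\|\le\sqrt2$, and $\operatorname{Cov}\zeta\succeq\frac38I$. Fix an $n\times n$ matrix $B$ and a vector $v$. With probability at least $1-Ce^{-cn}$,*
$$\|\zeta-w-Bw'-\theta v\|_n>1/4$$
*for all $\theta\in\mathbb R$ and all $w,w'$ with at most $\eta n$ nonzero entries each.*

*Proof.* We may assume that $n\ge4$. For fixed supports, the vectors $w+Bw'+\theta v$ form a subspace of dimension at most $n/2$. The Euclidean distance $Z$ from $\zeta$ to this subspace satisfies $\mathbf EZ^2\ge3n/16$.

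The distance $Z$ is a convex $\sqrt2$-Lipschitz function of $\omega$. Talagrand's inequality [28, Theorem 6.6] therefore gives
$$\mathbf P(|Z-\operatorname{med}Z|\ge u)\le4e^{-u^2/32}.$$
Thus $\operatorname{med}Z\ge\sqrt{3n}/4-C$, and $\mathbf P(Z\le\sqrt n/4)\le Ce^{-2cn}$ for an absolute $c>0$. There are at most $(e/\eta)^{2\eta n}$ pairs of supports, and this is at most $e^{cn}$ for small $\eta$. ∎

We also need an identity that holds at every local minimizer $a$ of (1). Differentiating $u\mapsto J_{\lambda,q}(ua)$ at $u=1$ gives
$$\lambda q\sum_i|a_i|^q=2\langle\mathbf y-\mathbf Ga,\mathbf Ga\rangle_m.$$
Consequently
$$\|f_a\|_m\le1,\qquad\lambda q\sum_i|a_i|^q\le\tfrac12.\tag{11}$$

*Proof of Theorem 3.* All limits below are as $m\to\infty$, uniformly in $\sigma$.

*Step 1: the distribution.* Take
$$L=\big\lfloor\min\{c_1\sqrt{\log m}/\sigma,\ m^{(1-\gamma)/d}\}\big\rfloor,\qquad\tau=\sqrt{n/m}\le m^{-\gamma/2},\qquad\Xi=m^{\gamma/20}.$$
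Then $L\to\infty$, $\Xi^3\sqrt\tau\to0$, and $s\le2c_1\sqrt{\log m}$. By Lemma 5, for a small $c_1=c_1(d,\gamma)$ and large $m$, the numbers $\Theta$, $\|A\|_{1\to1}$ and $\|A^{-1}\|_{1\to1}$ are at most $\Xi$.

Fix $\chi\in C^\infty(\mathbb R^d)$ with $0\le\chi\le1/2$ that is positive exactly on $(0,1)^d$. Scale it so that all its translates belong to $\mathcal F^{r,c_0}$. Define
$$f_\rho(x)=\Theta^{-1}\sum_{l\in\mathbb Z^d}e^{-\|l\|_2^2/s^2}\chi(x-hl).$$
This is an average of translates of $\chi$, so $f_\rho\in\mathcal F^{r,c_0}$ and $0\le f_\rho\le1/2$. Its vector of grid values is $Ab^*$, where $b_j^*=\chi(z_j)/\Theta>0$. Let $\rho_X$ be uniform on the grid, and let $y\in\{-1,1\}$ have conditional mean $f_\rho(x)$.

*Step 2: the event.* Let $m_j$ be the number of inputs equal to $z_j$, and put $D=\operatorname{diag}(nm_j/m)$. Since $m/n\ge m^\gamma$, Chernoff's bound shows that $\frac12I\preceq D\preceq2I$ with probability tending to one. Condition on such inputs, and set
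$$\zeta_j=\tau\sum_{i:\,x_i=z_j}(y_i-f_\rho(z_j)),\qquad\mu_j=m_j^{-\max\{q-1,0\}},\qquad v_j=\mu_j(b_j^*)^{q-1}.$$
The $\zeta_j$ are independent with variances in $[3/8,2]$, and $\zeta$ satisfies the hypotheses of Lemma 6.

With probability tending to one, $|\zeta|_1\le\Xi$ and the conclusion of Lemma 6 holds for the matrix $A^{-1}$ and the vector $A^{-1}v$. We work on this event, which does not depend on $\lambda$.

Suppose, for a contradiction, that for some $\lambda>0$ a local minimizer $a$ has $\mathcal R(f_a)\le(\tau/16)^2$.

*Step 3: most coefficients are close to $b^*$.* Let $b_j=\sum_{i:\,x_i=z_j}a_i$, and let $\Delta=A(b-b^*)$ be the vector of grid values of $f_a-f_\rho$. Split $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the restriction of $\Delta$ to the nodes with $|f_a(z_j)|>1$.

At those nodes the clipped error is at least $1/2$, so there are at most $n\tau^2/64$ of them. Also $\|\Delta'\|_n\le\tau/16$, and (11) gives $\|\Delta\|_n\le\sqrt2+\frac12\le2$. The Cauchy–Schwarz inequality yields
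$$|\Delta|_1\le\frac\tau{16}+\frac\tau4\le\tau,\qquad|b-b^*|_1\le\Xi\tau.$$

Choose a constant $\chi_0>0$ such that, for large $L$, at most $\eta n/2$ nodes have $\chi(z_j)<\chi_0$. Let
$$\Gamma=\{j:|b_j-b_j^*|\le\sqrt\tau\,b_j^*\}.$$
By Markov's inequality, for large $m$,
$$|\Gamma^c|\le\eta n/2+n\Xi^2\sqrt\tau/\chi_0\le\eta n.$$

*Step 4: stationarity.* Put $g=A(\tau\zeta-D\Delta)$ and $\theta=n\lambda q/2$. Then $|g|_1\le3\Xi^2\tau$. Suppose that $x_i=z_j$, and that $a_i\ne0$ or $q>1$. The equation $\partial J_{\lambda,q}/\partial a_i=0$ reads
$$g_j=\theta|a_i|^{q-1}\operatorname{sgn}a_i.$$
It follows that $g_j=\theta\mu_jb_j^{q-1}$ whenever $b_j>0$:

- If $q>1$, all coefficients at $z_j$ are equal, so each is $b_j/m_j$.
- If $q=1$, some coefficient at $z_j$ is positive.
- If $q<1$, only one coefficient at $z_j$ is nonzero. Otherwise, transferring weight between two nonzero coefficients would leave $f_a$ unchanged and vary the penalty strictly concavely.

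For $j\in\Gamma$ we therefore have $|g_j-\theta v_j|\le C_q\sqrt\tau\,|g_j|$. Hence $g=\theta v+w'+g'$, where $w'$ is supported on $\Gamma^c$ and $|g'|_1\le3C_q\Xi^2\tau^{3/2}$.

*Step 5: contradiction.* Applying $A^{-1}$ gives
$$\tau\zeta=D\Delta'+D\Delta''+\theta A^{-1}v+A^{-1}w'+A^{-1}g'.$$
Since $|A^{-1}g'|_1\le3C_q\Xi^3\tau^{3/2}=o(\tau)$, only $o(n)$ entries of $A^{-1}g'$ exceed $\tau/8$ in absolute value. Let $w$ be the sum of $D\Delta''$ and the vector of these exceptional entries. For large $m$, $w$ has at most $\eta n$ nonzero entries, and
$$\|\tau\zeta-w-A^{-1}w'-\theta A^{-1}v\|_n\le2\|\Delta'\|_n+\tau/8\le\tau/4.$$
After division by $\tau$, this contradicts Lemma 6.

Thus $\mathcal R(f_a)>n/(256m)$ for every $\lambda$ and every local minimizer. The choice of $L$ gives the theorem. ∎

### 4.3 Sparsity estimation

*Proof of Theorem 4.* (a) We use the second-order optimality condition, as in Chen, Xu and Ye [29]. Let $a$ be a local minimizer with support $S$. By (11), $|a_i|\le(2q)^{-1/q}e^t$. Near $a$, the objective is smooth in the coordinates in $S$. So every $v$ supported on $S$ satisfies
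$$\frac2m\|\mathbf Gv\|_2^2\ge q(1-q)e^{-qt}\sum_{i\in S}|a_i|^{q-2}v_i^2\ge c_q\,e^{-2t}\|v\|_2^2,$$
where $c_q=q(1-q)(2q)^{(2-q)/q}$.

If $m>2/c_q$ and $v\ne0$, then $\|\mathbf Gv\|_2>e^{-t}\|v\|_2$, which forces $P_tv\ne0$. Thus $P_t$ is injective on the vectors supported on $S$. By Lemma 2, $|S|\le\operatorname{rank}P_t\le K^d$.

(b) Take the grid of Section 4.2 with $k/\eta\le n\le C_dk$, and with $n$ large enough that the probability in Lemma 6 is positive. Applying that lemma to independent random signs, we obtain $\zeta\in\{-1,1\}^n$ for which its conclusion holds with $B=A$ and $v=0$.

Let $\varphi$ be a smooth function supported in the ball of radius $1/3$, with $0\le\varphi\le\varphi(0)=1$. Put
$$f_\rho(x)=\beta\sum_j\zeta_j\,\varphi\big((x-z_j)/h\big),\qquad\beta=c_2h^r.$$
The supports are $h/3$-separated, so $f_\rho\in\mathcal F^{r,c_0}$ for a small constant $c_2=c_2(r,d,c_0)\le\sqrt\eta$. In particular $|f_\rho|\le1/2$. Let $\rho_X$ be uniform on the grid, and let $y=f_\rho(x)$.

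If $a$ has at most $k$ nonzero entries, then the grid values of $f_a$ are $Ab$, where $b$ has at most $\eta n$ nonzero entries. Suppose that $\mathcal R(f_a)\le\beta^2/16$. Then at most $\beta^2n/4\le\eta n$ nodes are clipped. For a suitable $w$ supported on those nodes,
$$\|\beta\zeta-w-Ab\|_n\le\beta/4.$$
This contradicts the choice of $\zeta$. Hence $\mathcal R(f_a)>\beta^2/16\ge ck^{-2r/d}$. ∎
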